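\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\ppn}{\vskip 6pt \noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An elementary proof of asymptotic normality for\\
probit-transformation estimators of the copula density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Geenens, Charpentier and Paindaveine studied three estimators of a
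copula density, obtained by smoothing the normal scores of the data with a
Gaussian kernel, either directly or through a local log-linear or log-quadratic
fit. Their proof of asymptotic normality rests on a strong approximation of the
empirical copula process. This note gives one short, self-contained proof for all
three estimators. Near the point of estimation, passing to ranks moves all
observations by almost the same vector. The common shift is negligible because the
gradient of a kernel integrates to zero, and the rest is controlled by a binomial
variance. The bias formulae follow from the heat equation. No condition is imposed
on the copula density away from the point of estimation, and the bandwidth need
only satisfy $h\to0$ and $nh^2\to\infty$. It is also shown that, for bandwidths of
larger than optimal order, the original statements require a remainder term in the
bias.

\ppn\textbf{Keywords:} copula density; pseudo-observations; transformation kernel
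estimator; local likelihood; asymptotic normality.
\end{abstract}

\section{Introduction}\label{sec:intro}

The dependence between two random variables $X$ and $Y$ with continuous
distribution functions $F_X$ and $F_Y$ is encoded by their copula $C$, the joint
distribution function of $(U,V)=(F_X(X),F_Y(Y))$ \citep{Sklar59}. Its density $c$
is an awkward target for kernel smoothing. It lives on a square, it often blows up
in a corner, and $(U,V)$ is seen only through the ranks of the data. Following a
suggestion of \citet{CFS07}, \citet{GCP14}, hereafter GCP, address the first two
difficulties by moving to normal margins before smoothing. Their main theoretical
result is the pointwise asymptotic normality of three such estimators, with the
same bias and variance as if the margins were known (their Proposition 3.1 and
Theorems 3.1--3.3). All references to GCP are to the arXiv version of April 2014.

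\ppn The work lies in the third difficulty. GCP integrate by parts against the
empirical copula process and apply the almost sure approximation of
\citet{Segers12}. The resulting terms are handled through the oscillation modulus
of the uniform empirical process and a lemma bounding the derivatives of the
transformed density over the whole plane. For the local likelihood estimators, the
argument has to be repeated for density derivatives and combined with the limit
theory of \citet{Loader96}; the details of the log-quadratic case are omitted. This
route needs growth conditions on $C$ at the boundary, and a bandwidth
$h\sim n^{-a}$ with $a<1/4$, or $a<1/6$ for the log-quadratic fit.

\ppn An older approach, which is the starting point here, is to expand the kernel
around the unobserved data. It appears in \citet{Stute84} for regression, and in
\citet{Fermanian05} and \citet{Faugeras09} for kernel copula density estimators of
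the kind introduced by \citet{GM90}. The closest results are those of
\citet{Faugeras09}, who already exploits the small mean of the kernel gradient, and
of \citet[Proposition 3]{NC16}, who treat the probit transformation. Both use
compactly supported kernels. The former assumes that $c$ has bounded second
derivatives. The latter assume this of the transformed density, together with
$nh^4/\log n\to\infty$. Neither result concerns local likelihood. For directly
observed data, Gaussian-kernel local likelihood estimators have closed forms due to
\citet{HJ96} and, in any dimension, \citet{SZD20}, who also give linear expansions
for densities with bounded fourth derivatives.

\ppn The purpose of this note is to prove the results of GCP from first principles.
The main step splits the error in each pseudo-observation into a shift common to
the whole sample and a local increment. The shift factors out of the sum, and the
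increments are small enough to be added in absolute value. The dependence between
ranks therefore never has to be analysed. Since the three estimators are smooth
functions of one vector of kernel averages, this step is needed only once. The only
external tools beyond calculus and elementary probability are Lindeberg's central
limit theorem and Kolmogorov's bound
\begin{equation}\label{eq:kolm}
\textstyle\sup_{y}|F_n(y)-F(y)|=O_P(n^{-1/2})
\end{equation}
for the empirical distribution function $F_n$ of an i.i.d.\ sample from a
univariate $F$.

\ppn One point in the original statements needs correcting. They drop the remainder
of the bias expansion even for bandwidths of larger than optimal order, and in that
range they are false in general. Theorem \ref{thm:main} below yields them verbatim
for every exponent $a$ for which they are true, and with the remainder restored for
all other exponents.

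\ppn Section \ref{sec:est} recalls the estimators, and Section \ref{sec:asympt}
states their asymptotic properties. Section \ref{sec:band} shows that the
correction is necessary, and Section \ref{sec:ccl} concludes. Proofs are collected
in the Appendix.

\section{Probit-transformation estimators of the copula density}\label{sec:est}

\subsection{The transformation and the naive estimator}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The
maps $\Phi$ and $\Phi^{-1}$ act on vectors coordinatewise, and
$K(w)=(2\pi)^{-1}e^{-|w|^2/2}$ is the Gaussian kernel on $\R^2$. Throughout, a point
$x=(u,v)\in(0,1)^2$ is fixed, and $z=(s,t)=\Phi^{-1}(x)$. The vector
$\Phi^{-1}(U,V)$ has density $f=(c\circ\Phi)K$, so that $c(x)=f(z)/K(z)$.

\ppn Given a sample $(X_i,Y_i)$, $i=1,\ldots,n$, and a bandwidth $h>0$, put
\[
W_i=(U_i,V_i)=(F_X(X_i),F_Y(Y_i)),\qquad
\hat W_i=\frac1{n+1}\sum_{j=1}^n\big(\ind{X_j\le X_i},\ind{Y_j\le Y_i}\big),
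\]
and $\hat w_i=(\Phi^{-1}(\hat W_i)-z)/h$. The $\hat W_i$ are the
pseudo-observations. All three estimators have the form
\[
\hat c^{(p)}(x)=\hat f^{(p)}(z)/K(z),\qquad p=0,1,2.
\]
The `naive' one, denoted $\hat c^{(\tau)}$ in GCP, uses
$\hat f^{(0)}(z)=(nh^2)^{-1}\sum_iK(\hat w_i)$.

\subsection{The improved estimators}

For $p=1,2$, the `improved' estimator, denoted $\tilde c^{(\tau,p)}$ in GCP, uses
$\hat f^{(p)}(z)=\exp\hat P(0)$, where $\hat P$ maximises the local likelihood
\begin{equation}\label{eq:loclik}
\frac1{nh^2}\sum_{i=1}^nK(\hat w_i)P(\hat w_i)-\int_{\R^2}K(w)e^{P(w)}\,dw
\end{equation}
over polynomials $P$ of degree at most $p$. This is the criterion of GCP, divided by
$nh^2$ and with the argument of the polynomial rescaled by $h$.

\ppn The data enter \eqref{eq:loclik} only through the local moments
\[
\hat M=\frac1{nh^2}\sum_{i=1}^nL(\hat w_i),\qquad
L(w)=K(w)\,\big(1,\ w,\ ww^\top-I\big).
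\]
For a triple $M=(M_0,M_1,M_2)$ consisting of a positive number, a vector and a
symmetric matrix, set $\mu=M_1/M_0$ and $\Sigma=I+M_2/M_0-\mu\mu^\top$, and define
\begin{equation}\label{eq:Psi}
\Psi_0(M)=M_0,\qquad \Psi_1(M)=M_0\,e^{-|\mu|^2/2},\qquad
\Psi_2(M)=\frac{M_0}{\sqrt{\det\Sigma}}\,e^{-\mu^\top\Sigma^{-1}\mu/2},
\end{equation}
the last for positive definite $\Sigma$. The known closed forms \citep{HJ96,SZD20}
then read as follows.

\begin{lemma}\label{lem:closed}
For $p=0,1,2$ one has $\hat f^{(p)}(z)=\Psi_p(\hat M)$, provided when $p=2$ that the
matrix $\Sigma$ associated with $\hat M$ is positive definite.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

The proviso will be seen to hold with probability tending to one. The estimator may
be defined arbitrarily when it fails.

\section{Asymptotic properties}\label{sec:asympt}

Three assumptions are used. Each is implied by the assumptions of GCP, whose
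conditions on the growth of $c$ and of the derivatives of $C$ are not needed.

\begin{assumption}\label{ass:iid}
The pairs $(X_i,Y_i)$ are i.i.d., and $F_X$ and $F_Y$ are continuous.
\end{assumption}
\begin{assumption}\label{ass:c}
The copula has a density $c$, which is positive and continuous at $x$.
\end{assumption}
\begin{assumption}\label{ass:h}
The bandwidth $h=h_n$ is deterministic, with $h\to0$ and $nh^2\to\infty$.
\end{assumption}

\subsection{The local moments}

Let $M^*$ be the ideal version of $\hat M$, computed from the $W_i$ in place of the
$\hat W_i$, and let
\[
m_h=\E M^*=\int_{\R^2}L(w)f(z+hw)\,dw,\qquad m_0=(f(z),0,0).
\]

\begin{proposition}\label{prop:mom}
Under Assumptions \ref{ass:iid}--\ref{ass:h},
\begin{equation}\label{eq:equiv}
\sqrt{nh^2}\,(\hat M-M^*)\to0\quad\text{in probability.}
\end{equation}
Moreover $m_h\to m_0$ and, for every linear form $\lambda$,
\begin{equation}\label{eq:clt}
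\sqrt{nh^2}\,\lambda(\hat M-m_h)\toL
\Ns\Big(0,\ f(z)\int_{\R^2}\lambda(L(w))^2\,dw\Big).
\end{equation}
\end{proposition}
\begin{proof} See Appendix. \end{proof}

The components of $\hat M$ are $\hat f^{(0)}$, $h\nabla\hat f^{(0)}$ and
$h^2\nabla^2\hat f^{(0)}$, evaluated at $z$. With these powers of $h$ attached, they
all fluctuate on the same scale. The derivatives of $f$ thus need not be estimated
consistently, which is why the log-quadratic fit requires no extra bandwidth
condition.

\subsection{The naive and improved estimators}

Write $g=\log f$, and let $\Delta$ be the Laplacian. With all derivatives of $g$
taken at $z$, define
\begin{equation}\label{eq:b}
b^{(0)}=\frac{c(x)}2\big(\Delta g+|\nabla g|^2\big),\qquad
b^{(1)}=\frac{c(x)}2\Delta g,\qquad
b^{(2)}=-\frac{c(x)}8\big(\Delta^2g+4\nabla g\cdot\nabla\Delta g\big).
\end{equation}
Put $(q,\kappa)=(2,1)$ if $p\in\{0,1\}$, and $(q,\kappa)=(4,5/2)$ if $p=2$.

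\begin{theorem}\label{thm:main}
Let $p\in\{0,1,2\}$. Suppose that Assumptions \ref{ass:iid}--\ref{ass:h} hold and
that $c$ is $q$ times continuously differentiable near $x$. Then the deterministic
quantity $b_h^{(p)}=h^{-q}\{\Psi_p(m_h)/K(z)-c(x)\}$ tends to $b^{(p)}$, and
\begin{equation}\label{eq:main}
\sqrt{nh^2}\,\Big(\hat c^{(p)}(x)-c(x)-h^qb_h^{(p)}\Big)\toL
\Ns\Big(0,\ \frac{\kappa\,c(u,v)}{4\pi\,\phi(\Phi^{-1}(u))\,\phi(\Phi^{-1}(v))}\Big).
\end{equation}
In \eqref{eq:main}, $b_h^{(p)}$ can be replaced by $b^{(p)}$ if and only if
$\sqrt n\,h^{q+1}(b_h^{(p)}-b^{(p)})\to0$. This is the case whenever
$nh^{2q+2}=O(1)$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

To recognise the constants of GCP, differentiate
$g(s,t)=\log c(\Phi(s),\Phi(t))+\log K(s,t)$:
\[
g_s=\frac{c_u}{c}\,\phi(s)-s,\qquad
g_{ss}=\Big(\frac{c_{uu}}c-\frac{c_u^2}{c^2}\Big)\phi^2(s)-\frac{c_u}c\,s\phi(s)-1,
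\]
and likewise in $t$, where subscripts denote partial derivatives. Hence
\begin{align*}
2b^{(0)}&=c_{uu}\phi^2(s)+c_{vv}\phi^2(t)-3\{c_us\phi(s)+c_vt\phi(t)\}
 +(s^2+t^2-2)c,\\
2b^{(1)}&=(c_{uu}-c_u^2/c)\phi^2(s)+(c_{vv}-c_v^2/c)\phi^2(t)
 -\{c_us\phi(s)+c_vt\phi(t)\}-2c.
\end{align*}
These are the biases in their Theorems 3.1 and 3.2. The bias in their Theorem 3.3 is
specified through $g$ and equals $b^{(2)}$. Their Proposition 3.1 is the case $p=0$
multiplied by $K(z)$.

\section{Bandwidth range}\label{sec:band}

Let $h\sim n^{-a}$. Theorem \ref{thm:main} applies to every $a\in(0,1/2)$. It allows
the centring $c(x)+h^qb^{(p)}$ for $a\in[1/6,1/2)$ if $p\le1$, and for
$a\in[1/10,1/2)$ if $p=2$. The left endpoints are the optimal bandwidth orders.

\ppn GCP state their results with this centring for $a\in(0,1/4)$ and $a\in(0,1/6)$,
respectively. For small $a$, however, the $o(h^q)$ remainder in the bias can exceed
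the standard deviation. This happens even for the independence copula: at
$x=(1/2,1/2)$ and for $p\le1$, one finds $b_h^{(p)}=-1/(1+h^2)$, so the criterion in
Theorem \ref{thm:main} fails when $a\le1/10$. In fact, no exponent below the optimal
one is admissible under the stated assumptions.

\begin{proposition}\label{prop:sharp}
Let $p\in\{0,1,2\}$ and $h\sim n^{-a}$ with $0<a<1/(2q+2)$. There is a positive
copula density $c$, of class $C^q$ and equal to $1$ near the boundary of the unit
square, such that at $x=(1/2,1/2)$
\[
\sqrt{nh^2}\,\big|\hat c^{(p)}(x)-c(x)-h^qb^{(p)}\big|\to\infty
\quad\text{in probability.}
\]
\end{proposition}
\begin{proof} See Appendix. \end{proof}

The corresponding copula has continuous, bounded second derivatives on the closed
square. With normal margins, it therefore meets all the assumptions that GCP make
for the estimator in question.

\section{Concluding remarks}\label{sec:ccl}

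The pointwise behaviour of the probit-transformation estimators is a local matter.
It can be established without the empirical copula process, and without any control
of the copula near the boundary. The argument concerns a fixed interior point and a
deterministic scalar bandwidth, as do the theorems of GCP. It does not address the
nearest-neighbour and cross-validated bandwidths that they recommend in practice,
nor points approaching the boundary.

\appendix
\section{Appendix}

Below, $A$ denotes a finite constant that does not depend on $n$ or $h$ and may
change from line to line. The following form of Bochner's lemma is standard
\citep[cf.][]{Parzen62}.

\begin{lemma}\label{lem:bochner}
Let $\psi$ be integrable on $\R^2$ and continuous at $y_0$, and let $G$ be measurable
with $|G(w)|\le Ae^{-|w|/2}$. Then, as $h\to0$,
\[
\frac1{h^2}\int_{\R^2}\Big|G\Big(\frac{y-y_0}h\Big)\Big|\,|\psi(y)-\psi(y_0)|\,dy\to0.
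\]
\end{lemma}
\begin{proof}
The disc $|y-y_0|\le\epsilon$ contributes at most
$\sup_{|y-y_0|\le\epsilon}|\psi(y)-\psi(y_0)|\int|G|$, which is small with
$\epsilon$. Its complement contributes at most
$Ah^{-2}e^{-\epsilon/(2h)}\int|\psi|+|\psi(y_0)|\int_{|w|>\epsilon/h}|G|$, which
tends to $0$ for fixed $\epsilon$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:closed}}

The case $p=0$ is the definition. For $M=\hat M$, the quantities $\mu$ and $\Sigma$
are the mean and covariance of the $\hat w_i$ under weights proportional to
$K(\hat w_i)$. Define $\hat P$ by requiring that $Ke^{\hat P}$ be $\hat M_0$ times
the density of $\Ns(\mu,I)$ if $p=1$, or of $\Ns(\mu,\Sigma)$ if $p=2$. Then $\hat P$
is a polynomial of degree at most $p$, and $e^{\hat P(0)}=\Psi_p(\hat M)$. Because
the moments up to order $p$ match, \eqref{eq:loclik} equals
$\int K\,(Pe^{\hat P}-e^P)$. At each point the integrand is maximised by $P=\hat P$
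and by no other value. \qed

\subsection*{Proof of Proposition \ref{prop:mom}}

Fix $\lambda$ and assume $h\le1/4$. For $y\in(0,1)^2$ write $\Phi^{-1}(y)=z+hw$, and
set
\[
J(y)=\lambda(L(w)),\qquad \eta(y)=e^{-|y-x|/h}.
\]
Then $nh^2\lambda(\hat M-M^*)=\sum_i\{J(\hat W_i)-J(W_i)\}$. For \eqref{eq:equiv},
this sum must be shown to be $o_P(\sqrt n\,h)$.

\ppn\emph{The kernel.} The first two derivatives of $\Phi^{-1}$ at $\Phi(\zeta)$ are
$1/\phi(\zeta)$ and $\zeta/\phi^2(\zeta)$. By the chain rule, the partial
derivatives of $J$ of order $k=0,1,2$ satisfy
\begin{equation}\label{eq:env}
|\partial^kJ(y)|\le Ah^{-k}(1+|w|)^4e^{-|w|^2/2+|z+hw|^2}
\le Ah^{-k}e^{-|w|}\le Ah^{-k}\eta(y).
\end{equation}
The second inequality uses $|z+hw|^2\le2|z|^2+|w|^2/8$, and the third uses that
$\Phi$ is $1$-Lipschitz. In particular $J$ tends to $0$ at the boundary of the
square, where $|w|\to\infty$, and so $\int_{(0,1)^2}\nabla J=0$. Lemma
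\ref{lem:bochner}, applied to $c$ extended by zero, now gives
\begin{equation}\label{eq:mom}
\E\big[\eta(W_1)|W_1-x|^r\big]=O(h^{2+r})\quad(r\ge0),\qquad
\E\nabla J(W_1)=\int_{(0,1)^2}\{c-c(x)\}\nabla J=o(h).
\end{equation}
Also $\E|\nabla J(W_1)|^2\le Ah^{-2}\E\eta(W_1)=O(1)$. By Chebyshev's inequality and
$\sqrt n\,h\to\infty$,
\begin{equation}\label{eq:grad}
\sum_{i=1}^n\nabla J(W_i)=o(nh)+O_P(\sqrt n)=o_P(nh).
\end{equation}

\ppn\emph{The ranks.} Almost surely, $\hat W_i=W_i+\delta_n(W_i)$, where
\[
\delta_n(y)=\frac1{n+1}\sum_{j=1}^n\big(\ind{U_j\le y_1},\ind{V_j\le y_2}\big)-y.
\]
By \eqref{eq:kolm}, $\|\delta_n\|_\infty=O_P(n^{-1/2})$. Condition on $W_i$ and put
$\theta=|U_i-u|$. Up to sign, the first coordinate of $\delta_n(W_i)-\delta_n(x)$ is
$(B+\ind{U_i>u})/(n+1)-\theta$, where $B$ is binomial with parameters $n-1$ and
$\theta$. Its variance is at most $\theta/n$, and its mean is at most $2/n$ in
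absolute value. The second coordinate is treated identically, so
\begin{equation}\label{eq:incr}
\E\big[\,|\delta_n(W_i)-\delta_n(x)|\ \big|\ W_i\big]\le2\sqrt{|W_i-x|/n}+4/n.
\end{equation}

\ppn\emph{The comparison.} Taylor's formula gives
\[
\sum_{i=1}^n\{J(\hat W_i)-J(W_i)\}
=\delta_n(x)\cdot\sum_{i=1}^n\nabla J(W_i)
+\sum_{i=1}^n\{\delta_n(W_i)-\delta_n(x)\}\cdot\nabla J(W_i)+R_n.
\]
The first term is $o_P(\sqrt n\,h)$ by \eqref{eq:grad}. By \eqref{eq:env},
\eqref{eq:incr} and \eqref{eq:mom}, the second has expected absolute value at most
\[
\frac{An}h\,\E\Big[\eta(W_1)\Big(\sqrt{|W_1-x|/n}+1/n\Big)\Big]
=O(\sqrt n\,h^{3/2}+h)=o(\sqrt n\,h).
\]
With probability tending to one, $\|\delta_n\|_\infty\le h$. On that event,
$\eta\le3\eta(W_i)$ along the segment from $W_i$ to $\hat W_i$, which lies in the
open square. Hence, by \eqref{eq:env} and \eqref{eq:mom},
\[
|R_n|\le Ah^{-2}\|\delta_n\|_\infty^2\sum_{i=1}^n\eta(W_i)=O_P(1)=o_P(\sqrt n\,h).
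\]
This proves \eqref{eq:equiv}.

\ppn\emph{The limit law.} Lemma \ref{lem:bochner}, applied to $f$, gives
$h^{-2}\E[J(W_1)^k]\to f(z)\int\lambda(L)^k$ for $k=1,2$. As $\int L=(1,0,0)$, it
follows that $m_h\to m_0$. Further, $\sqrt{nh^2}\,\lambda(M^*)$ is the sum of the
i.i.d.\ variables $J(W_i)/\sqrt{nh^2}$. These are bounded by $A/\sqrt{nh^2}\to0$, and
their total variance tends to $f(z)\int\lambda(L)^2$. Lindeberg's theorem and
\eqref{eq:equiv} yield \eqref{eq:clt}. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Normality and variance.} At $m_0$ one has $\mu=0$ and $\Sigma=I$. So $\Psi_p$
is smooth near $m_0$, and its differential $\lambda_p$ there is
\[
\lambda_0(M)=\lambda_1(M)=M_0,\qquad \lambda_2(M)=M_0-\tfrac12\tr M_2.
\]
By Proposition \ref{prop:mom}, $m_h\to m_0$ and $\hat M-m_h=O_P((nh^2)^{-1/2})$.
Lemma \ref{lem:closed} therefore applies with probability tending to one, and the
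mean value theorem gives
\[
\sqrt{nh^2}\,\{\hat f^{(p)}(z)-\Psi_p(m_h)\}
=\sqrt{nh^2}\,\lambda_p(\hat M-m_h)+o_P(1).
\]
Here $\lambda_p(L)=K$ for $p\le1$, and $\lambda_2(L(w))=(2-|w|^2/2)K(w)$. Now
$4\pi K^2$ is the density of $\Ns(0,I/2)$, under which $|w|^2$ is standard
exponential. Thus $4\pi\int\lambda_p(L)^2$ equals $1$ for $p\le1$, and
$4-2+\frac12=\frac52$ for $p=2$. Applying \eqref{eq:clt} and dividing by $K(z)$
proves \eqref{eq:main}.

\ppn\emph{Bias.} Put $\tau=h^2$, let $f_\tau$ be the convolution of $f$ with the
$\Ns(0,\tau I)$ density, and let $g_\tau=\log f_\tau$. As $\tau\to0$, the derivatives
of $f_\tau$ at $z$ of orders $0,\ldots,q$ converge to those of $f$. To see this,
write $f$ as a compactly supported $C^q$ function plus an integrable function
vanishing near $z$. In the first convolution, put the derivatives on the $C^q$
function. In the second, put them on the Gaussian density, whose derivatives tend to
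$0$ uniformly away from the origin. Since $f(z)>0$, the same convergence holds for
$g_\tau$.

\ppn Write $\gamma=\nabla g_\tau$ and $\Gamma=\nabla^2g_\tau$, use a dot for
$\partial/\partial\tau$, and evaluate at $z$ after differentiating. Differentiation
under the integral shows that $m_h=(f_\tau,h\nabla f_\tau,h^2\nabla^2f_\tau)$ and
$\dot f_\tau=\frac12\Delta f_\tau$. Hence, for $M=m_h$,
\begin{equation}\label{eq:heat}
\mu=h\gamma,\qquad \Sigma=I+\tau\Gamma,\qquad
\dot g_\tau=\tfrac12\big(\Delta g_\tau+|\nabla g_\tau|^2\big).
\end{equation}
These classical identities are Tweedie's formulae \citep[see][]{Efron11} and the
logarithmic form of the heat equation. Integrating the last one over $(0,\tau)$ gives
\begin{align*}
\log\Psi_0(m_h)&=g_\tau=g+\tfrac\tau2\big(\Delta g+|\nabla g|^2\big)+o(\tau),\\
\log\Psi_1(m_h)&=g_\tau-\tfrac\tau2|\gamma|^2=g+\tfrac\tau2\Delta g+o(\tau).
\end{align*}
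For $p=2$, put $Q=\frac12\tr(\Gamma^2)+\gamma^\top\Gamma\gamma$. Expanding the
determinant and the inverse in \eqref{eq:Psi},
\[
\log\Psi_2(m_h)=g_\tau-\tfrac12\log\det(I+\tau\Gamma)
-\tfrac\tau2\gamma^\top(I+\tau\Gamma)^{-1}\gamma
=g_\tau-\tau\dot g_\tau+\tfrac{\tau^2}2Q+O(\tau^3).
\]
Differentiating the last identity in \eqref{eq:heat} once more,
\[
\ddot g_\tau=\tfrac12\Delta\dot g_\tau+\gamma\cdot\nabla\dot g_\tau
=\tfrac14\Delta^2g_\tau+\gamma\cdot\nabla\Delta g_\tau+Q,
\]
which converges as $\tau\to0$ because $q=4$. Taylor's formula therefore gives
$g_\tau-\tau\dot g_\tau=g-\frac{\tau^2}2\ddot g_\tau+o(\tau^2)$. The terms in $Q$
cancel, leaving
\[
\log\Psi_2(m_h)=g-\tfrac{\tau^2}8\big(\Delta^2g+4\nabla g\cdot\nabla\Delta g\big)
+o(\tau^2).
\]
In all three cases, exponentiating and dividing by $K(z)$ shows that
$b_h^{(p)}\to b^{(p)}$. The last assertions of the theorem follow, because replacing
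$b_h^{(p)}$ by $b^{(p)}$ shifts the left-hand side of \eqref{eq:main} by the
deterministic amount $\sqrt n\,h^{q+1}(b_h^{(p)}-b^{(p)})$. \qed

\subsection*{Proof of Proposition \ref{prop:sharp}}

Here $z=0$. First take $c\equiv1$, so that $f=K$, and denote the corresponding $m_h$
by $m_h^\circ$. Then $f_\tau(0)=K(0)/(1+h^2)$, $\mu=0$ and $\Sigma=I/(1+h^2)$. Thus
$\Psi_p(m_h^\circ)/K(0)$ equals $1/(1+h^2)$ for $p\le1$ and $1$ for $p=2$. In each
case it is $1+h^qb^{(p)}+O(h^{q+2})$.

\ppn Now choose $\beta\in(q,q+1)$ with $a(2\beta+2)<1$. Take compactly supported
$C^q$ functions $\rho$ and $\chi$ on $\R$, each with integral zero, such that
$\rho(s)=|s|^\beta$ and $\chi(t)=1$ near $0$. For small $\epsilon>0$,
\[
f(s,t)=K(s,t)+\epsilon\rho(s)\chi(t)
\]
is a positive density with standard normal margins, and its copula density has the
stated properties. The perturbation and its derivatives up to order $q$ vanish at
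$0$, so $c(x)$ and $b^{(p)}$ are unchanged. Since $|\rho(s)\chi(t)|\le A|s|^\beta$,
dominated convergence gives
$m_h-m_h^\circ=\epsilon h^\beta\{\int|w_1|^\beta L(w)\,dw+o(1)\}$. By the mean value
theorem,
\[
h^q\big(b_h^{(p)}-b^{(p)}\big)=\frac{\epsilon h^\beta}{K(0)}
\Big\{\int_{\R^2}|w_1|^\beta\lambda_p(L(w))\,dw+o(1)\Big\}.
\]
With $\nu=\int|w_1|^\beta K(w)\,dw>0$, the integral equals $\nu$ for $p\le1$ and
$(1-\beta/2)\nu$ for $p=2$, so it is nonzero. Since $\sqrt n\,h^{\beta+1}\to\infty$,
the claim follows from \eqref{eq:main}. \qed

\end{document}
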